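# On the Set of Points Where the Cramér-Rao Inequality Fails

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Consider an experiment $\mathcal E=\{P_\theta;\theta\in\Theta\}$ indexed by a subset of a Banach space, and an estimate $T$ with expectation $\gamma(\theta)$. Suppose that $\mathcal E$ is differentiable in quadratic mean and that $\gamma$ is differentiable, so that the Cramér-Rao bound has a meaning. Assume nothing more about $T$. At which points can the variance of $T$ be smaller than the bound?

The standard proofs exclude such points by hypothesis. Barankin (1949) and Fabian and Hannan (1977) need square integrable likelihood ratios. This fails when supports move, and it can fail when the sample size is random. Ibragimov and Has'minskii (1981) ask that the second moment of $T$ be locally bounded. So does Le Cam in Lemma 2, Section 10 of his report on estimates with prescribed expectations, cited below as [LC]. Lenstra (2005) needs almost no conditions, but he bounds the largest variance in shrinking neighborhoods of a point, not the variance at the point.

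Some such precaution is necessary. Simons (1980) found sequential unbiased estimates of a normal mean that beat the bound. Simons and Woodroofe (1983), working with approximate derivatives, then proved that for a real parameter this happens only on a set of Lebesgue measure zero. Le Cam's report closes by pointing out the absence of an infinite dimensional version. There one has neither Lebesgue measure nor its density theorem.

We give such a version, and we identify the exceptional sets. They are far smaller than general null sets. Call an experiment regular if the square roots of its densities are continuously differentiable in $L_2$. Call hypersurface a set $\{u=0,\ u'\neq0\}$, where $u$ is a real function of class $C^1$. For regular experiments and $C^1$ expectations, in any Banach space, the answer is as follows.

1) The points where the bound is beaten lie on countably many hypersurfaces. If the bound is locally bounded, they lie locally on *one* hypersurface. On the line they are then isolated.

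2) Every hypersurface is exactly the exceptional set of some estimate in some regular experiment.

3) Consequently the inequality holds almost everywhere for a prior $\mu$, whatever the experiment and the estimate, *if and only if* $\mu$ gives no mass to any hypersurface.

Section 2 contains the main tool. On the set where the second moment of $T$ is at most $M$, the expectation of $T$ agrees with a $C^1$ function whose derivative there is the covariance of $T$ with the score. The function is built from $T$ itself, so no smoothness of the Banach space is needed.

Section 3 proves assertion 1. It also shows that a vector estimate can beat the bound in $k$ independent directions only on sets of codimension $k$. Section 4 removes all continuity assumptions, at the price of replacing $C^1$ surfaces by Lipschitz ones. In particular the inequality holds almost everywhere for every nondegenerate Gaussian prior.

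Section 5 proves assertions 2 and 3. The examples used there are made for the purpose. In Section 6 we show that a single familiar experiment already forces the condition in assertion 3. It is the Gaussian shift, in finite or infinite dimension, with a random number of observations.

Section 7 treats the sequential inequality of Wolfowitz (1947) without his regularity conditions on the plan and the estimate. For a normal mean, the null set of Simons and Woodroofe turns out to have at most one limit point. Section 8 produces exceptions when the expectation is prescribed in advance, for instance as the mean of an arbitrary distribution.

We have not determined which infinite sets can be exceptional for unbiased estimates of a normal mean. Nor do we claim that every Lipschitz surface occurs in Section 4.

## 2. A regularized expectation.

Throughout, $\Theta$ is a subset of a real Banach space $V$. The $P_\theta$ are dominated by a $\sigma$-finite measure $\nu$, and $\xi_\theta\in H=L_2(\nu)$ is the square root of the density of $P_\theta$.

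A map $f$ from $\Theta$ to a normed space is *quasi-differentiable* at $\theta$ if there is a bounded linear map $f'(\theta)$ such that
$$t_n^{-1}[f(\theta+t_nv_n)-f(\theta)]\to f'(\theta)v$$
whenever $t_n>0$, $t_n\to0$, $v_n\to v$ and $\theta+t_nv_n\in\Theta$.

The experiment satisfies *DQM* at $\theta$ if $\xi$ is quasi-differentiable there and $\xi'_\theta v=\frac12(D_\theta v)\xi_\theta$, where the score $D_\theta v\in L_2(P_\theta)$ has expectation zero. It is *regular* if $\Theta$ is open and $\xi$ is of class $C^1$, that is, continuously Fréchet differentiable.

**Lemma 1** *If $\mathcal E$ is regular then, for each $\theta$, the quantity $\sup_{\|v\|\le1}\|1_B\,\xi'_\theta v\|$ tends to zero with $P_\theta(B)$.*

**Proof** For $\|v\|\le1$ write $\xi_{\theta\pm tv}=\xi_\theta\pm t\xi'_\theta v+\rho_\pm$. Here $\|\rho_\pm\|\le t\epsilon(t)$, where $\epsilon(t)$ does not depend on $v$ and tends to zero with $t$. Both functions $\xi_{\theta\pm tv}$ are nonnegative, so $t|\xi'_\theta v|\le\xi_\theta+|\rho_+|+|\rho_-|$. Hence
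$$\|1_B\,\xi'_\theta v\|\le t^{-1}P_\theta(B)^{1/2}+2\epsilon(t).$$
Choose $t$ first and then let $P_\theta(B)$ tend to zero. ∎

In particular $\xi'_\theta v$ vanishes where $\xi_\theta$ does. It is orthogonal to $\xi_\theta$, since $\|\xi_\theta\|$ is constant. Thus a regular experiment satisfies DQM everywhere.

Let $T$ be any measurable function with values in $\mathbb R^p$.

**Theorem 1** *For each $M\ge1$ there is a map $G$ from $H$ to $\mathbb R^p$ with the following properties.*

*a) $G$ is Lipschitz and is quasi-differentiable at every point of $H$.*

*b) If $\int(1+|T|)^2\xi^2d\nu\le M$, then $G(\xi)=\int T\xi^2d\nu$ and $G'(\xi)\zeta=2\int T\xi\zeta\,d\nu$.*

*c) For every regular experiment, $\theta\mapsto G(\xi_\theta)$ is of class $C^1$ on $\Theta$.*

**Proof** For $j\ge0$ let $A_j=\{2^j\le1+|T|<2^{j+1}\}$, and let $B_m=\bigcup_{j\ge m}A_j$. For $\xi\in H$ put
$$x_j=2^j\|1_{A_j}\xi\|,\qquad s_j=\sum_{i\le j}x_i^2,\qquad a_j=\int_{A_j}T\xi^2d\nu .$$
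Let $L=M+1$. Take a $C^1$ function $\chi$ with $0\le\chi\le1$ and $|\chi'|\le2$, equal to $1$ on $(-\infty,M]$ and to $0$ on $[L,\infty)$. Define
$$G=\sum_{j\ge0}G_j,\qquad G_j(\xi)=\chi(s_j)\,a_j .$$
Since $s_j$ and $a_j$ are bounded quadratic forms in $\xi$, each $G_j$ is of class $C^1$ on $H$.

Call $j$ active at $\xi$ if $s_j<L$. For the other indices both $G_j(\xi)$ and $G_j'(\xi)$ vanish. The active indices form an initial segment, and over them $\sum x_j^2\le L$. Since $|a_j|\le2^{1-j}x_j^2$, the series for $G$ converges uniformly.

Take $\zeta\in H$ and let $z_j=\|1_{A_j}\zeta\|$. Schwarz' inequality gives
$$|a_j'(\xi)\zeta|\le4x_jz_j,\qquad |s_j'(\xi)\zeta|\le2\sum_{i\le j}2^ix_iz_i .$$
Therefore, for active $j$,
$$|G_j'(\xi)\zeta|\le4x_jz_j+8L^{1/2}x_j^2\sum_{i\le j}2^{i-j}z_i .$$
If $j\ge2m$, splitting the last sum at $i=m$ bounds it by $2\|1_{B_m}\zeta\|+2^{-m}\|\zeta\|$. Put
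$$|\zeta|_m=\|1_{B_m}\zeta\|+2^{-m}\|\zeta\|,\qquad c=20L^{3/2}.$$
Summing over $j$ we obtain, for all $\xi$ and $\zeta$,
$$\sum_{j\ge2m}|G_j'(\xi)\zeta|\le c\,|\zeta|_m. \tag{1}$$
The right side does not depend on $\xi$. Integration along a segment shows that $R_m=\sum_{j\ge2m}G_j$ satisfies
$$|R_m(\xi+\zeta)-R_m(\xi)|\le c\,|\zeta|_m. \tag{2}$$

For $m=0$ this says that $G$ is Lipschitz. The norms $|\cdot|_m$ are bounded by $2\|\cdot\|$ and tend to zero at each $\zeta$. Also $G-R_m$ is of class $C^1$. Thus (1) and (2) show that $G$ is quasi-differentiable, with $G'(\xi)\zeta=\sum_jG_j'(\xi)\zeta$. This proves (a).

Under the hypothesis of (b) one has $s_j\le M$ for all $j$. Hence $\chi(s_j)=1$ and $\chi'(s_j)=0$, and (b) follows by summation.

For (c), fix $\theta$ and let $\kappa_m=\sup_{\|v\|\le1}|\xi'_\theta v|_m$. By Lemma 1, $\kappa_m\to0$. From (2) and (1),
$$|R_m(\xi_{\theta+v})-R_m(\xi_\theta)|\le c\kappa_m\|v\|+o(\|v\|),$$
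$$\|R_m'(\xi_\eta)\xi'_\eta\|\le c\kappa_m+2c\|\xi'_\eta-\xi'_\theta\|,\qquad\eta\in\Theta .$$
The function $\eta\mapsto(G-R_m)(\xi_\eta)$ is of class $C^1$, and $m$ is arbitrary. It follows that $\eta\mapsto G(\xi_\eta)$ has Fréchet derivative $G'(\xi_\theta)\xi'_\theta$ at $\theta$. The oscillation of this derivative at $\theta$ is at most $2c\kappa_m$ for every $m$, hence zero. ∎

**Remark** Differentiation of an expectation along a set of bounded second moments is classical; see [LC], Section 10. What is added here is the extension to all of $\Theta$. This is a statement of the type of Whitney (1934). His method needs smooth partitions of unity, which do not exist on spaces such as $C[0,1]$. The functions $\chi(s_j)$ take their place.

We now fix the notation for the rest of the paper. Let
$$F_M=\{\theta:E_\theta(1+|T|)^2\le M\},\qquad F=\bigcup_{M=1}^\infty F_M .$$
Let $\gamma$ be a function from $\Theta$ to $\mathbb R^p$ with $\gamma(\theta)=E_\theta T$ for $\theta\in F$. At a point where DQM holds and $\gamma$ is quasi-differentiable, the Cramér-Rao bound for $a\cdot T$ is
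$$b_\theta(a)=\sup\{(a\cdot\gamma'(\theta)v)^2;\ \|D_\theta v\|\le1\}\in[0,\infty].$$
For $p=1$ we write $b_\theta=b_\theta(1)$.

Such a point is *exceptional of order $k$* if it belongs to $F$ and if $\mathrm{Var}_\theta(a\cdot T)<b_\theta(a)$ for all nonzero $a$ in some $k$-dimensional subspace of $\mathbb R^p$. Let $\Lambda_k$ be the set of these points, and let $\Lambda=\Lambda_1$. In the classical matrix formulation, $\Lambda_k$ is the set where the covariance minus the bound has at least $k$ negative eigenvalues.

Finally, with $G$ as in Theorem 1, put
$$g_M(\theta)=G(\xi_\theta),\qquad u_M=\gamma-g_M .$$

**Lemma 2** *The function $u_M$ vanishes on $F_M$. If $\theta\in F_M$, if DQM holds at $\theta$ and if $\gamma$ is quasi-differentiable there, then*
$$u_M'(\theta)v=\gamma'(\theta)v-E_\theta[T\,D_\theta v].$$
*If moreover $\theta\in\Lambda_k$, this linear map has rank at least $k$.*

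**Proof** The first two assertions follow from Theorem 1 and the chain rule. If $a\cdot u_M'(\theta)=0$, then $a\cdot\gamma'(\theta)v$ is the covariance of $a\cdot T$ and $D_\theta v$. Schwarz' inequality then gives $\mathrm{Var}_\theta(a\cdot T)\ge b_\theta(a)$. Thus $a\mapsto a\cdot u_M'(\theta)$ is one to one on the subspace in the definition of $\Lambda_k$. ∎

## 3. The exceptional set of a regular experiment.

For a $C^1$ map $u$ from an open set $\Theta$ to $\mathbb R^k$, let
$$Z(u)=\{\theta:u(\theta)=0\text{ and }u'(\theta)\text{ is onto}\}.$$
By the implicit function theorem this is a $C^1$ submanifold of codimension $k$. For $k=1$ it is what we have called a hypersurface.

**Theorem 1** *Let $\mathcal E$ be regular and let $\gamma$ be of class $C^1$.*

*a) The set $\Lambda_k$ is contained in a countable union of sets $Z(u)$ of codimension $k$.*

*b) Suppose that $p=1$ and that $b_\theta$ is locally bounded. Then each point of $\Theta$ has a neighborhood $U$ such that $\Lambda\cap U$ lies in a single hypersurface $Z(u)$. At every $\theta\in\Lambda\cap U$,*
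$$\mathrm{Var}_\theta T\ge\sup\{(\gamma'(\theta)v)^2;\ \|D_\theta v\|\le1,\ u'(\theta)v=0\}. \tag{3}$$

*c) If in addition $V$ is finite dimensional or is a separable Hilbert space, one can take $U=\Theta$.*

**Proof** The maps $u_M$ are of class $C^1$ by Theorem 1, Section 2. By Lemma 2, Section 2, each point of $\Lambda_k\cap F_M$ belongs to $Z(u)$ for a map $u$ formed by $k$ of the coordinates of $u_M$. There are countably many such maps. This gives (a).

For (b), note that on $\Lambda$ one has
$$E_\theta(1+|T|)^2\le2+2\gamma^2(\theta)+2b_\theta .$$
Choose an open $U$ on which the right side is at most $M$. Then $\Lambda\cap U\subset F_M$, hence $\Lambda\cap U\subset Z(u_M)$. If $u_M'(\theta)v=0$, then $\gamma'(\theta)v=E_\theta[T\,D_\theta v]$, and Schwarz' inequality gives (3).

For (c), cover $\Theta$ by such sets $U_i$, with constants $M_i$. Take a locally finite $C^1$ partition of unity $\{\varphi_i\}$ subordinate to the cover, and put $u=\sum\varphi_iu_{M_i}$. Let $\theta\in\Lambda$. For every $i$ such that $\theta\in U_i$, the function $u_{M_i}$ vanishes at $\theta$. Its derivative there is a nonzero linear form that does not depend on $i$. Hence $u(\theta)=0$, and $u'(\theta)$ is that same form. ∎

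**Note** The right side of (3) is the Cramér-Rao bound for a statistician who has been told that $u(\theta)=0$. So the most that an estimate can gain at its exceptional points is the knowledge of one smooth equation. The local boundedness in (b) holds whenever the information is nonsingular, in the sense that $\|D_\theta v\|\ge c_\theta\|v\|$ with $c_\theta>0$.

## 4. Differentiability at some points only.

In this section $V$ is separable and $\Theta$ is an arbitrary subset of $V$. No continuity or measurability in $\theta$ is assumed. Derivatives enter only at the points of $\Lambda_k$, through the definition of that set.

Fix a sequence $\{e_j\}$ whose linear span is dense in $V$. Let $W$ be the span of $k$ linearly independent $e_j$, and let $\pi$ be a bounded projection onto $W$. A *Lipschitz surface of codimension $k$* is a set
$$\{x+f(x);\ x\in\ker\pi\},$$
where $f$ is a Lipschitz map from $\ker\pi$ to such a space $W$. It is closed, and it meets each translate of $W$ in one point.

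**Theorem 1** *The set $\Lambda_k$ is covered by countably many Lipschitz surfaces of codimension $k$.*

**Proof** We combine Lemma 2, Section 2 with a covering argument from the theory of contingents; see Saks (1937), Chapter IX, and Zajíček (1978).

There are countably many spaces $W$. Fix a projection $\pi$ for each. Let $C(M,W,n)$ be the set of $\theta\in F_M$ such that
$$\|\pi(\eta-\theta)\|\le n\|(I-\pi)(\eta-\theta)\|$$
for all $\eta\in F_M$ with $\|\eta-\theta\|<1/n$. Split this set into countably many pieces of diameter less than $1/n$. Each piece is the graph of a Lipschitz map from a subset of $\ker\pi$ to $W$. That map extends, coordinate by coordinate, to a Lipschitz map on $\ker\pi$. It is therefore enough to show that the sets $C(M,W,n)$ cover $\Lambda_k$.

Let $\theta\in\Lambda_k\cap F_M$. The vectors $u_M'(\theta)e_j$ span the range of $u_M'(\theta)$, which has dimension at least $k$. Hence $u_M'(\theta)$ is one to one on some $W$.

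Suppose that $\theta$ lies in no $C(M,W,n)$ for this $W$. Then there are points $\theta_n\in F_M$ tending to $\theta$ with
$$t_n=\|\pi(\theta_n-\theta)\|>n\|(I-\pi)(\theta_n-\theta)\| .$$
Along a subsequence, $(\theta_n-\theta)/t_n$ converges to a unit vector $w\in W$. Since $u_M$ vanishes on $F_M$, this gives $u_M'(\theta)w=0$, a contradiction. ∎

Thus $\Lambda$ is of the first category in $V$. In $\mathbb R^d$ the set $\Lambda_k$ has $\sigma$-finite Hausdorff measure of dimension $d-k$. On the line $\Lambda$ is countable.

**Corollary 1** *Let $\mu$ be the distribution of an almost surely convergent series $\theta_0+\sum Y_je_j$, where the $Y_j$ are independent and have no atoms. Then $\Lambda$ is contained in a Borel set of $\mu$-measure zero.*

**Proof** Take one of the surfaces of codimension one, with $W$ spanned by $e_j$. Given the other coefficients, at most one value of $Y_j$ puts the sum on that surface. Apply Fubini's theorem. ∎

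The sequence $\{e_j\}$ is at our disposal, so this covers every Gaussian measure with support $V$. It also covers priors on compact Hilbert cubes, and priors whose coefficients have singular distributions.

**Corollary 2** *Let $p=1$. Suppose that at every point DQM holds, $\gamma$ is quasi-differentiable and $b_\theta=\infty$. Then an unbiased estimate of $\gamma$ has infinite variance outside a countable union of Lipschitz surfaces of codimension one.*

Indeed $F=\Lambda$ in this case. This may be compared with the nonexistence theorems of Liu and Brown (1993) for singular problems.

**Remark** One can also use approximate derivatives, as Simons and Woodroofe do, and assume nothing about $\gamma$. Let $\Theta$ and $\theta\mapsto\xi_\theta$ be Borel, and let the $Y_j$ of Corollary 1 have densities. By the theorems of Lebesgue and Fubini, $\mu$-almost every $\theta\in F_M$ is a point of density of $F_M$ on each of the lines $\theta+\mathbb Re_j$. Suppose that $\xi$ has approximate derivatives $\frac12\sigma_j\xi_\theta$ along these lines, with $E_\theta\sigma_j=0$. By Theorem 1, Section 2, the function $g_M$ has approximate derivatives $E_\theta[T\sigma_j]$ along them. So has $\gamma$, since it equals $g_M$ on $F_M$. Schwarz' inequality then gives the Cramér-Rao inequality for all finite combinations of the $e_j$ at once.

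## 5. Every hypersurface is exceptional.

Here $\Theta$ is again open in an arbitrary Banach space.

**Theorem 1** *Let $\mathcal E$ be any regular experiment on $\Theta$, and let $u$ be a $C^1$ map from $\Theta$ to $\mathbb R^k$. One can adjoin independent observations to $\mathcal E$ so as to obtain a regular experiment, and an estimate $T$, such that:*

*a) $E_\theta T=u(\theta)$, $E_\theta|T|^2<\infty$ and $b_\theta(a)\le|a|^2$ for all $\theta$;*

*b) $\Lambda_k=Z(u)$.*

**Proof** We begin with a family indexed by $t\in\mathbb R$. Take a smooth $\omega\ge0$, vanishing outside $[1/2,2]$, with $\sum_{j\in\mathbb Z}\omega^2(2^jt)=1$ for $t>0$. Let $r_j(t)=c_jt^{1/2}\omega(2^jt)$ for $t>0$, and $r_j(t)=0$ otherwise. Choose the $c_j>0$ so small that
$$\sum_j(\sup|r_j|+\sup|r_j'|)\le1/2 .$$

Let $Q_t$ give mass $r_j^2(t)$ to a point $(j,+)$, mass $r_j^2(-t)$ to a point $(j,-)$, and the remaining mass to a point $0$. That remaining mass is at least $3/4$. The family is regular, because the series above converges.

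Let $\tau$ equal $\pm c_j^{-2}$ at $(j,\pm)$ and zero at $0$. Then $\int\tau\,dQ_t=t$. The second moment of $\tau$ vanishes at $t=0$ and is locally bounded on $\{t\ne0\}$.

Adjoin to $\mathcal E$ one observation from each $Q_{u_i(\theta)}$, $i\le k$, and a normal vector with mean $u(\theta)$ and identity covariance. The product is regular. Its scores satisfy $\|D_\theta v\|\ge|u'(\theta)v|$. Hence $T=(\tau_1,\dots,\tau_k)$ satisfies (a).

If $\theta\in Z(u)$, then $T=0$ almost surely, while $b_\theta(a)>0$ for every $a\ne0$. Thus $\theta\in\Lambda_k$.

If $u'(\theta)$ is not onto, then $b_\theta(a)=0$ for some $a\ne0$. If $u_i(\theta)\ne0$ for some $i$, the second moment of $\tau_i$ is bounded near $\theta$. Lemma 2, Section 2, applied to $\tau_i$, then shows that $\tau_i$ obeys the inequality at $\theta$. In both cases $\theta\notin\Lambda_k$. ∎

Together with Theorem 1, Section 3, this gives the two characterizations we were seeking.

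**Corollary 1** *Let $V$ be finite dimensional or a separable Hilbert space. Consider real estimates with $C^1$ expectation and locally bounded Cramér-Rao bound, in regular experiments. A set is contained in the exceptional set of such an estimate if and only if it is contained in a hypersurface.*

**Corollary 2** *Let $V$ be any Banach space and let $\mu$ be a Borel probability measure on $\Theta$. The following are equivalent.*

*a) In every regular experiment, every estimate with $C^1$ expectation satisfies the Cramér-Rao inequality $\mu$-almost everywhere.*

*b) Every hypersurface has $\mu$-measure zero.*

## 6. The Gaussian shift with a random number of observations.

Let $\Theta=V$ be $\ell_2$ or $\mathbb R^d$. One observation $X$ is the sequence $\theta$ plus independent standard normal errors. We take $N$ independent observations. The number $N\ge1$ is independent of them, and its distribution is known and satisfies
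$$EN<\infty,\qquad P(N\ge m)\ge cm^{-3/2}\quad\text{for some }c>0 .$$
For instance $N$ may equal a given $n$ with probability close to one, and $EN$ may be as close to $n$ as we please. Call this experiment $\mathcal G$. Its measures are mutually absolutely continuous.

For a fixed sample size $m$ the experiment is regular, as one sees from the Hermite expansion of the likelihood ratio, and $\|\xi'_\theta v\|^2=m\|v\|^2/4$. In $\mathcal G$, the sample sizes larger than $m_0$ contribute to the derivative an operator of square norm $E[N;N>m_0]/4$, whatever $\theta$ may be. Hence $\mathcal G$ is regular, and $\|D_\theta v\|^2=\|v\|^2EN$.

**Theorem 1** *Let $u$ be a $C^1$ map from $V$ to $\mathbb R^k$, let $K$ be a nonempty compact subset of $Z(u)$, and let $\epsilon>0$. There is an estimate $T$ on $\mathcal G$, with finite variance everywhere and with $C^1$ expectation $\gamma$, such that on $K$*
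$$\gamma=0,\qquad\gamma'=u',\qquad E_\theta|T|^2\le\epsilon^2 .$$
*For small $\epsilon$ one has $K\subset\Lambda_k$.*

Borel probability measures on $V$ are inner regular for compact sets. Thus the theorem has the following consequence.

**Corollary 1** *The inequality holds $\mu$-almost everywhere for all estimates with $C^1$ expectation on the single experiment $\mathcal G$ if and only if $\mu$ gives no mass to any hypersurface.*

For the proof we need a decomposition in the manner of Whitney, with pieces that depend on finitely many coordinates. Let $r_j=4^{-j}$, $j\ge0$. Choose coordinate projections $\Pi_j$ of finite rank, increasing to the identity, with $\|y-\Pi_jy\|\le r_j$ for all $y\in K$.

**Lemma 1** *There are smooth functions $w_j$, $j\ge0$, with the following properties.*

*a) $w_j(\theta)$ depends only on $\Pi_{j+1}\theta$. It is bounded, and so are its second derivatives.*

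*b) Say that $\theta$ avoids $w_j$ if $w_j(x)=0$ whenever $\|\Pi_{j+1}(x-\theta)\|<r_{j+1}$. A point of $K$ avoids every $w_j$. Any other point avoids all but finitely many.*

*c) The sum $\gamma=\sum w_j$ is of class $C^1$ on $V$. On $K$ one has $\gamma=0$ and $\gamma'=u'$.*

**Proof** Let $d_j(\theta)$ be the distance from $\Pi_j\theta$ to $\Pi_jK$. As $j$ increases, $d_j(\theta)$ increases to the distance from $\theta$ to $K$.

By convolution in the range of $\Pi_j$ we obtain a smooth function $\eta_j$ of $\Pi_j\theta$, with values in $[0,1]$, such that
$$\eta_j=1\text{ if }d_j\le r_j,\qquad\eta_j=0\text{ if }d_j\ge2r_j,\qquad\|\eta_j'\|\le2/r_j .$$
In the same way we obtain a smooth function $f_j$ of $\Pi_j\theta$, with compact support in the range of $\Pi_j$, such that on $\{d_j\le2r_j\}$
$$|f_j-u\circ\Pi_j|\le r_j^2,\qquad\|f_j'-(u\circ\Pi_j)'\|\le r_j .$$

Put $w_j=f_j(\eta_j-\eta_{j+1})$. Then (a) is clear. The function $w_j$ vanishes where $d_{j+1}<r_{j+1}$ and where $d_j>2r_j$. The first fact shows that the points of $K$ avoid $w_j$. The second shows that $\theta$ avoids $w_j$ as soon as $d_j(\theta)>3r_j$. This gives (b), and also $\gamma=0$ on $K$.

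Let $\theta\notin K$. The indices $j$ with $d_j(\theta)\le2r_j$ form a finite initial segment. If it is empty, $\gamma$ vanishes near $\theta$. Otherwise let $m$ be its last element. Near $\theta$ one has $\eta_j=1$ for $j<m$ and $\eta_j=0$ for $j>m$. Therefore, with $f_{-1}=0$,
$$\gamma=(1-\eta_m)f_{m-1}+\eta_mf_m\quad\text{near }\theta . \tag{4}$$
Thus $\gamma$ is smooth off $K$.

Now let $\theta\notin K$ tend to a point $\theta_0\in K$. Then $m\to\infty$. Choose $y\in K$ with $\|\Pi_m(\theta-y)\|\le2r_m$. One has
$$\|\Pi_m\theta-y\|\le3r_m,\qquad\|\Pi_{m-1}\theta-y\|\le6r_m,\qquad\|y-\theta_0\|\le4r_m+\|\theta-\theta_0\| .$$
Hence $u'=u'(\theta_0)+o(1)$ uniformly on the ball of center $y$ and radius $6r_m$. Also $\|u'(\theta_0)(I-\Pi_{m-1})\|\to0$. It follows that $f_{m-1}'(\theta)$ and $f_m'(\theta)$ tend to $u'(\theta_0)$, and that $f_{m-1}(\theta)$ and $f_m(\theta)$ tend to zero.

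The vector $\Pi_m\theta-\Pi_{m-1}\theta$ has norm at most $9r_m$ and is annihilated by $\Pi_{m-1}$. The mean value inequality therefore gives $f_m(\theta)-f_{m-1}(\theta)=o(r_m)$. Differentiating (4) and using $\|\eta_m'\|\le2/r_m$, we find
$$\gamma(\theta)\to0,\qquad\gamma'(\theta)\to u'(\theta_0).$$

So $\gamma-u$ is continuous, vanishes on $K$, and has off $K$ a derivative that tends to zero at $\theta_0$. Apply the mean value inequality to the part of the segment from $\theta_0$ to $\theta$ that follows its last point in $K$. It gives $(\gamma-u)(\theta)=o(\|\theta-\theta_0\|)$. Hence $\gamma'(\theta_0)=u'(\theta_0)$, and $\gamma'$ is continuous. ∎

**Proof** (of Theorem 1) Each $w_j$ will be estimated by the randomized multilevel method of Blanchet and Glynn (2015). See also McLeish (2011) and Rhee and Glynn (2015).

Let $\bar X_l$ be the mean of the first $2^l$ observations, and let $\bar X_l'$ and $\bar X_l''$ be the means of their two halves. Put $q_l=P(N\ge2^l)$ and
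$$A_{j,l}=w_j(\bar X_l)-\tfrac12[w_j(\bar X_l')+w_j(\bar X_l'')].$$
For an integer $l_j\ge j$, to be chosen, define
$$T_j=w_j(\bar X_{l_j})\frac{1\{N\ge2^{l_j}\}}{q_{l_j}}+\sum_{l>l_j}A_{j,l}\frac{1\{N\ge2^l\}}{q_l}.$$
The factor $1\{N\ge2^l\}/q_l$ preserves expectations and multiplies $L_2$ norms by $q_l^{-1/2}=O(2^{3l/4})$.

By Taylor's formula, $|A_{j,l}|$ is at most a constant, depending on $j$, times $\|\Pi_{j+1}(\bar X_l'-\bar X_l'')\|^2$. Its $L_2$ norm is thus $O(2^{-l})$. So the series for $T_j$ converges in every $L_2(P_\theta)$. The expectations telescope, and
$$E_\theta T_j=\lim_lE_\theta w_j(\bar X_l)=w_j(\theta).$$

Suppose that $\theta$ avoids $w_j$. Since $w_j$ is bounded, the $L_2$ norms of $w_j(\bar X_l)$ and $A_{j,l}$ are at most $C_j\exp(-c_j2^l)$, with positive constants that do not depend on $\theta$. We can therefore choose $l_j$ so large that $T_j$ has $L_2$ norm at most $\epsilon2^{-j-1}$ for all such $\theta$.

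Let $T=\sum_jT_j$. For each value of $N$ this is a finite sum. By Lemma 1(b) it converges in every $L_2(P_\theta)$, and its norm is at most $\epsilon$ on $K$. Its expectation is $\sum w_j=\gamma$.

Finally, on $K$ one has $b_\theta(a)=\|a\cdot u'(\theta)\|^2/EN$. By compactness this is at least a fixed positive multiple of $|a|^2$. Hence $K\subset\Lambda_k$ for small $\epsilon$. ∎

## 7. Sequential experiments.

Let $X_1,X_2,\dots$ be independent with distribution $P_\theta$. Let $N\ge1$ be a stopping time, possibly randomized, that is almost surely finite for every $\theta$. The stopped experiment is dominated, with root densities $\Xi_\theta=\prod_{i\le N}\xi_\theta(X_i)$. It need not be regular, since $E_\theta N$ need not be continuous. However, Section 4 applies to it.

**Lemma 1** *If $\mathcal E$ satisfies DQM at $\theta$ and $E_\theta N<\infty$, then the stopped experiment satisfies DQM at $\theta$. Its score is $\sum_{i\le N}(D_\theta v)(X_i)$, with square norm $\|D_\theta v\|^2E_\theta N$.*

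Nothing is assumed about the expected sample size at other points. The stopping device used below is borrowed from the theory of Hellinger processes; see Jacod and Shiryaev (1987).

**Proof** Take $\theta_n=\theta+t_nv_n$ with $t_n\to0$ and $v_n\to v$. We write $t$ for $t_n$ and take all expectations under $\theta$. Let $s_i=(D_\theta v)(X_i)$ and $S=\sum_{i\le N}s_i$. Wald's identities give $ES=0$ and $ES^2=Es_1^2\,EN$. Put
$$Y_i=\frac{\xi_{\theta_n}(X_i)}{\xi_\theta(X_i)}-1,\qquad h^2=-EY_1=\tfrac12\|\xi_{\theta_n}-\xi_\theta\|^2,\qquad R_i=\prod_{j\le i}(1+Y_j).$$
By DQM, $Y_i/t\to s_i/2$ in $L_2$ and $h^2/t^2\to Es_1^2/8$. In particular $(R_N-1)/t\to S/2$ in probability.

The sequence $R_i^2$ is a supermartingale, so the $R_{N\wedge m}$ are uniformly integrable in $m$. Therefore
$$\tfrac12\|\Xi_{\theta_n}-\Xi_\theta\|^2=1-ER_N=h^2\sum_{i\ge1}E[R_{i-1};\,i\le N]. \tag{5}$$
Let $\tau$ be the first $i$ with $R_i>2$. By dominated convergence,
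$$\sum_iE[R_{i-1};\,i\le\tau\wedge N]\to EN .$$
Given the past at a finite time $\tau$, the expectation of $R_{\tau+j}$ is $R_\tau(1-h^2)^j$. So the part $i>\tau$ contributes at most $E[R_\tau;\tau\le N]$ to the right side of (5).

To bound this quantity, let
$$U=\sum_{i\le\tau\wedge N}R_{i-1}\,(Y_i+h^2)/t .$$
The difference $U-S/2$ is the sum of the orthogonal variables
$$\big[R_{i-1}1\{i\le\tau\}(Y_i+h^2)/t-s_i/2\big]\,1\{i\le N\}.$$
Each of them tends to zero in $L_2$, and its square norm is at most a fixed multiple of $P(N\ge i)$. Thus $U\to S/2$ in $L_2$, and the variables $U^2$ are uniformly integrable.

On $\{\tau\le N\}$ one has $1<R_\tau-1\le tU$. Hence
$$E[R_\tau;\tau\le N]\le2t^2E[U^2;\,U>1/t]=o(t^2).$$
By (5), the square norm of $(\Xi_{\theta_n}-\Xi_\theta)/t$ tends to $ES^2/4$.

It follows that $(R_N-1)/t$ is bounded in $L_2$, so it converges weakly to $S/2$. The inner product of $(\Xi_{\theta_n}-\Xi_\theta)/t$ with $\frac12S\,\Xi_\theta$ then also tends to $ES^2/4$. This proves convergence in norm. ∎

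Suppose now that $\mathcal E$ satisfies DQM everywhere and that $V$ is separable. Let $T$ be a real estimate on the stopped experiment, with quasi-differentiable expectation $\gamma$. Let $\beta_\theta$ be the Cramér-Rao bound for $\gamma$ computed from one observation. Wolfowitz's inequality reads
$$\mathrm{Var}_\theta T\cdot E_\theta N\ge\beta_\theta .$$
Let $\Lambda^*$ be the set where both factors on the left are finite and the inequality fails.

**Theorem 1**

*a) The set $\Lambda^*$ is covered by countably many Lipschitz surfaces of codimension one.*

*b) If $\Theta$ is an open interval and $\beta_\theta$ is locally bounded, each point of $\Lambda^*$ is isolated in $\Lambda^*$.*

*c) Let the observations be normal with mean $\theta\in\mathbb R$ and variance one, and let $\gamma$ be of class $C^1$. Then $\Lambda^*$ has at most one limit point in $\mathbb R$. For each $\rho<1$, the subset where $\mathrm{Var}_\theta T\cdot E_\theta N\le\rho\beta_\theta$ has none.*

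**Proof** By Lemma 1, the points of $\Lambda^*$ are exceptional for the stopped experiment. Thus (a) follows from Theorem 1, Section 4.

For (b), suppose that distinct points $\theta_j\in\Lambda^*$ tend to $\theta_0\in\Lambda^*$. Since $N\ge1$, one has $\mathrm{Var}_{\theta_j}T\le\beta_{\theta_j}$. So all these points lie in one set $F_M$. There $u_M$ vanishes, whence $u_M'(\theta_0)=0$. This contradicts Lemma 2, Section 2.

In case (c) the stopped measures are equivalent, their densities are continuous in $\theta$, and $\beta_\theta=\gamma'(\theta)^2$. We may assume that $T$ is not almost surely constant, since otherwise $\Lambda^*$ is empty.

Let $\theta_0$ be a limit point of $\Lambda^*$. Fatou's lemma gives
$$0<\mathrm{Var}_{\theta_0}T\cdot E_{\theta_0}N\le\gamma'(\theta_0)^2. \tag{6}$$
Both factors are thus finite, and DQM holds at $\theta_0$. As in (b), $u_M'(\theta_0)=0$ for large $M$. With $S_N=\sum_{i\le N}X_i$, this says that
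$$\gamma'(\theta_0)=E_{\theta_0}[T(S_N-N\theta_0)].$$
Schwarz' inequality now forces equality on the right of (6). At a limit point of the subset defined by $\rho$, (6) would hold with $\rho\gamma'(\theta_0)^2$ on the right. Hence that subset has no limit point.

Equality also means that, almost surely,
$$T-\gamma(\theta_0)=c_0(S_N-N\theta_0),\qquad c_0\ne0 .$$
If there were a second limit point $\theta_1$, subtraction would give
$$(c_0-c_1)S_N=(c_0\theta_0-c_1\theta_1)N+\gamma(\theta_1)-\gamma(\theta_0).$$
Each $S_m$ has a density, so $S_N$ is not confined to a countable set. Thus $c_0=c_1$, and then $N$ is constant. But in that case $T$ is an affine function of the mean of a fixed sample. It attains the bound everywhere and $\Lambda^*$ is empty, a contradiction. ∎

## 8. Expectations prescribed in advance.

In Sections 5 and 6 the expectation was chosen to suit the hypersurface. We now show that exceptions also occur for the most ordinary $\gamma$.

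Section 8 of [LC] treats a pair of measures whose likelihood ratio is not square integrable. The expectation under the second can then be prescribed at an arbitrarily small cost in variance under the first. With a random sample size, the two measures can be replaced by a closed set and its complement.

Let the observations be independent with distribution $P_\theta$, the set $\Theta$ being arbitrary. Let $\varphi$ be a measurable map from the sample space to the unit ball of a separable Hilbert space. For a nonempty closed subset $C$ of that space, put
$$K=\{\theta:E_\theta\varphi(X_1)\in C\}.$$
Fix $n$. Let $N\ge n$ be independent of the observations, with a known distribution such that $\log P(N\ge m)=o(m)$. This allows $N$ to have moments of all orders, and $EN$ to be arbitrarily close to $n$.

**Theorem 1** *Let $T_0$ and $T_1$ be functions of the first $n$ observations, with finite variances everywhere. Suppose that $T_1$ has expectation $\gamma$ on $\Theta$, and that $T_0$ has expectation $\gamma$ on $K$. For every $\epsilon>0$ there is an estimate $T$ based on $N$ observations, with expectation $\gamma$ and finite variance on all of $\Theta$, such that*
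$$\mathrm{Var}_\theta T\le\mathrm{Var}_\theta T_0+\epsilon E_\theta(T_1-T_0)^2,\qquad\theta\in K .$$

**Proof** We first construct an unbiased estimate $J$ of the indicator of the complement of $K$. That discontinuous functions can have unbiased sequential estimates was observed, for binomial sampling, by Akahira, Takeuchi and Koike (1992).

Let $\bar\varphi_l$ be the average of $\varphi(X_i)$ over $n<i\le n+2^l$. Put
$$q_l=P(N\ge n+2^l),\qquad\delta_l^2=2^{4-l}(l-\log q_{l+1}).$$
Then $\delta_l\to0$. By Hoeffding's inequality in Hilbert space (Pinelis (1994)), the average of $r$ independent centered vectors of norm at most $2$ has norm greater than $\delta$ with probability at most $2\exp(-r\delta^2/8)$. Hence
$$P_\theta(\|\bar\varphi_l-E_\theta\varphi\|>\delta_l)\le2e^{-2l}q_{l+1}^2. \tag{7}$$

For $l\ge l_0$ let $\psi_l$ be the indicator of the event that $\bar\varphi_l$ is farther than $\delta_l$ from $C$. Put $\psi_{l_0-1}=0$ and
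$$J=\sum_{l\ge l_0}(\psi_l-\psi_{l-1})\frac{1\{N\ge n+2^l\}}{q_l}.$$

If $\theta\in K$, the right side of (7) bounds $P_\theta(\psi_l=1)$. The term of index $l$ then has $L_2$ norm at most $8e^{-l}$. If $\theta\notin K$, it bounds $P_\theta(\psi_l=0)$ for large $l$, and the same estimate of the terms holds eventually.

So $E_\theta J^2$ is always finite, and it is at most $\epsilon$ on $K$ if $l_0$ is large. Also $E_\theta J=\lim E_\theta\psi_l$, which is $0$ on $K$ and $1$ elsewhere.

Now take $T=T_0+J(T_1-T_0)$. Since $J$ is independent of $(T_0,T_1)$, this has expectation $\gamma$ and finite variance everywhere. On $K$ its variance is $\mathrm{Var}_\theta T_0+E_\theta J^2\,E_\theta(T_1-T_0)^2$. ∎

**Example 1** Let the observations be normal with mean $\theta$ and variance one, let $\gamma(\theta)=\theta$, and let $K$ be finite. It has the required form with $\varphi=\tanh$.

Let $\hat\theta$ be the point of $K$ nearest to the mean $T_1$ of the first $n$ observations. The matrix $P_s(\hat\theta=t)$, $s,t\in K$, differs from the identity by $O(e^{-cn})$. For large $n$ there is therefore an estimate $T_0=f(\hat\theta)$, unbiased on $K$, with $f(t)=t+O(e^{-cn})$. Its variance on $K$ is $O(e^{-cn})$.

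Take $EN\le n+1$. The theorem gives estimates, unbiased on the whole line, for which $\mathrm{Var}_\theta T\cdot EN$ is as small as we please on $K$. Combine this with Theorem 1(c), Section 7: *the bounded sets on which a sequential unbiased estimate of a normal mean can beat Wolfowitz's bound by a fixed factor are exactly the finite sets.*

**Example 2** Let $P$ range over all distributions on the sample space, and let $\gamma(P)=\int f\,dP$ with $f$ bounded. The information bound is $\mathrm{Var}_Pf/EN$. Take a bounded function $g$, and let $K$ be the hyperplane $\{\int g\,dP=0\}$.

Let $T_1$ and $T_0$ be the averages of $f$ and $f-g$. For every $\epsilon>0$ we obtain an estimate that is unbiased, with finite variance, for every $P$. On $K$ its variance is at most $n^{-1}\mathrm{Var}_P(f-g)+\epsilon$. One can thus use a control variate whose mean has only been guessed, with almost the full gain if the guess is right and with no bias if it is wrong.

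The long tail of $N$ is essential. Suppose that $Ee^{cN}<\infty$ for some $c>0$, and let $\sigma^2=\mathrm{Var}_Pf>0$. Apply the inequality of Chapman and Robbins (1951) to $P$ and $[1+t(f-\gamma(P))]\,dP$. For every unbiased $T$ it gives
$$\mathrm{Var}_PT\ge\lim_{t\to0}\frac{t^2\sigma^4}{E(1+t^2\sigma^2)^N-1}=\frac{\sigma^2}{EN},$$
and there are no exceptional points.

## References

Akahira, M., Takeuchi, K. and Koike, K. (1992). Unbiased estimation in sequential binomial sampling. *Rep. Stat. Appl. Res., JUSE* **39**.

Barankin, E.W. (1949). Locally best unbiased estimates. *Ann. Math. Statist.* **20**, 477-501.

Blanchet, J. and Glynn, P.W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Proc. Winter Simulation Conference*, 3656-3667.

Chapman, D. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.* **22**, 581-586.

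Fabian, V. and Hannan, J. (1977). On the Cramér-Rao inequality. *Ann. Statist.* **5**, 197-205.

Ibragimov, I.A. and Has'minskii, R.Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer-Verlag.

Jacod, J. and Shiryaev, A.N. (1987). *Limit Theorems for Stochastic Processes.* Springer-Verlag.

[LC] Le Cam, L. On the variance of estimates with prescribed expectations. Technical report, University of California, Berkeley.

Lenstra, A.J. (2005). Cramér-Rao revisited. *Bernoulli* **11**, 263-282.

Liu, R.C. and Brown, L.D. (1993). Nonexistence of informative unbiased estimators in singular problems. *Ann. Statist.* **21**, 1-13.

McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.* **17**, 301-315.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679-1706.

Rhee, C.-H. and Glynn, P.W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* **63**, 1026-1043.

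Saks, S. (1937). *Theory of the Integral.* Second edition, Warsaw.

Simons, G. (1980). Sequential estimators and the Cramér-Rao lower bound. *J. Statist. Plann. Inference* **4**, 67-74.

Simons, G. and Woodroofe, M. (1983). The Cramér-Rao inequality holds almost everywhere. *Recent Advances in Statistics*, 69-93. Academic Press.

Whitney, H. (1934). Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.* **36**, 63-89.

Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. *Ann. Math. Statist.* **18**, 215-230.

Zajíček, L. (1978). On the points of multivaluedness of metric projections in separable Banach spaces. *Comment. Math. Univ. Carolin.* **19**, 513-523.
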